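# A Short Proof of Distribution-Free Low-Degree Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halevy and Kushilevitz showed that polynomials of total degree at most $d$, over a finite field with more than $10d$ elements, can be tested with $O(d^2+d\cdot\epsilon^{-1})$ queries when distance is measured by an arbitrary unknown distribution. Their analysis builds on the low-degree theorem of Rubinfeld and Sudan. We give a short, self-contained proof of both results, for the same tester and with the same query complexity. The main step is to hold the majority vote of the self-correction argument on an entire line at once. A single collision estimate then shows both that the corrected function exists and that it has low degree on every line. No line has to be decoded, and no lemma on bivariate polynomials is needed.

## 1 Introduction

A property tester inspects a few values of a function and decides whether the function has a given property or is far from all functions that do. In the *distribution-free* model of Goldreich, Goldwasser and Ron [6], distance is measured by a distribution $D$ which the tester can sample but does not know. Halevy and Kushilevitz [7] gave the first testers in this model that do not come from learning algorithms, for low-degree polynomials and for monotonicity. Our subject is their main result on polynomials [7, Theorem 2]: total degree at most $d$ can be tested with one-sided error and $O(d^2+d\cdot\epsilon^{-1})$ queries.

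Their tester checks that the input $f$ agrees with a univariate polynomial on $10d+1$ points of a random line. The difficulty is to show that if only a small fraction $\delta$ of all lines fail this check, then one multivariate polynomial explains $f$. The query complexity depends on how large a $\delta$ the argument can tolerate, and the stated bound requires $\delta=\Omega(1/d)$. We recall the two relevant kinds of argument.

*Correction by interpolation.* The simplest analysis is that of Gemmell et al. [4] and Rubinfeld and Sudan [10, Section 4], which follows the analysis of the linearity test [2]; see [5] for an exposition. One predicts $f(x)$ by a fixed linear combination of $d+1$ values on a random line through $x$, and lets $g(x)$ be the most common prediction. A prediction differs from $g(x)$ with probability $O(d\delta)$. To show that $g$ has low degree, one needs $d+2$ predictions to be correct together. This argument therefore tolerates only $\delta=O(1/d^2)$, and leads to $O(d^3+d\cdot\epsilon^{-1})$ queries.

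*Correction by decoding.* To reach $\delta=\Omega(1/d)$, Rubinfeld and Sudan [10, Theorem 9] use longer lines, on which distinct polynomials are far apart. They decode each line to the polynomial that fits it best and take a plurality of the decoded values. They then compare decodings by fitting a bivariate polynomial to an array in which some rows and columns are corrupted. Halevy and Kushilevitz state a distribution-free version of this theorem [7, Lemma 1] and refer to the same method for its proof. For the related line-point test, even a constant $\delta$ can be tolerated [1, 3, 8], by means of deeper bivariate results such as the lemma of Polishchuk and Spielman [9]. That stronger conclusion is not needed here, and we do not reprove it.

### 1.1 Our Contributions

We show that correction by interpolation already tolerates $\delta\le 1/(20d)$, so that decoding and the bivariate analysis can be dropped.

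*Voting on lines.* Fix a line, and predict all of its values together, using directions that vary linearly along it. The resulting vector is a linear combination of the values of $f$ on $d+1$ random lines, so it is usually a polynomial exactly. Two independent vectors of this kind usually agree in more than $d$ places, and hence usually coincide. So one polynomial wins a majority of the votes, and its values must be the pointwise majorities. This is the proof of Theorem 1.

*Arbitrary distributions.* Theorem 1 applies to every point of the domain, so the theorem of [7] follows by averaging over $D$ (Theorem 2). A few more lines recover the distance bounds of [7, Lemma 1] and [10, Theorem 9] (Corollary 1).

Most of the ingredients are classical. The predictor, Lemma 2, the array of points in equation (2), and the use of a collision probability to find a popular value all belong to the interpolation argument [2, 4, 10]. The idea that long lines can save a factor of $d$ is from [10]. Lemma 1 is a standard exact characterization (see [3, 10]), which we prove for completeness. Our contribution is to apply the collision argument to the whole vector of predictions, in place of the decoding analysis. The proofs use no result from the testing literature.

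## 2 Definitions

Let $d,m\ge 1$, and let $F$ be a finite field with $|F|>10d$. We write $\mathcal P_d$ for the class of functions $F^m\to F$ given by polynomials of total degree at most $d$, and $U$ for the uniform distribution on $F^m$. Random vectors are uniform and independent unless stated otherwise.

**Definition 1.** *For a distribution $D$ on $F^m$, let $\mathrm{dist}_D(f,g)=\Pr_{x\sim D}\{f(x)\ne g(x)\}$. A function $f$ is* $(\epsilon,D)$-far *from $\mathcal P_d$ if $\mathrm{dist}_D(f,g)\ge\epsilon$ for all $g\in\mathcal P_d$.*

**Definition 2.** *A* distribution-free tester *for $\mathcal P_d$ receives $\epsilon>0$, may query $f:F^m\to F$ at any point, and may draw samples from $D$. For every $D$, it must accept with probability $1$ when $f\in\mathcal P_d$, and with probability at most $1/3$ when $f$ is $(\epsilon,D)$-far from $\mathcal P_d$.*

## 3 Testing Polynomials under an Unknown Distribution

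### 3.1 Preliminaries

We fix a set $T=\{t_0,\dots,t_{10d}\}$ of distinct field elements with $t_0=0$. If $F$ is a prime field, we take $t_i=i$, as in [7]. Otherwise we take $t_i=\omega^i$ for $i\ge1$, where $\omega$ generates $F^*$. (Remark 1 explains why integers cannot be used in that case.)

The *line* $\ell_{x,h}$ is the sequence $(x+th)_{t\in T}$. Let $\mathcal C\subseteq F^T$ consist of the evaluations on $T$ of the univariate polynomials of degree at most $d$. We call $\ell_{x,h}$ an *$f$-polynomial* if $(f(x+th))_{t\in T}\in\mathcal C$. This can be checked with $10d+1$ queries, and it always holds when $f\in\mathcal P_d$. Note that $\mathcal C$ is a linear space and that distinct members of $\mathcal C$ agree in at most $d$ coordinates.

Set $r=d+1$, and let $L_1,\dots,L_r$ be the Lagrange polynomials of the nonzero points $t_1,\dots,t_r$. Thus $P(t)=\sum_j L_j(t)P(t_j)$ whenever $\deg P\le d$. With $\lambda_j=L_j(0)$, define the *prediction for $x$ in direction $y$* by
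$$G(x,y)=\sum_{j=1}^{r}\lambda_j\, f(x+t_jy).$$
By interpolation,
$$\text{if $\ell_{x,y}$ is an $f$-polynomial, then } G(x,y)=f(x).\tag{1}$$

**Lemma 1.** *If $g:F^m\to F$ is such that every line is a $g$-polynomial, then $g\in\mathcal P_d$.*

*Proof.* Fix $x,h$. For $s=0,1,2,\dots$, let $T_s=s+T$ if $F$ is a prime field, and $T_s=\omega^sT$ otherwise. The hypothesis, applied to $\ell_{x+sh,h}$ or to $\ell_{x,\omega^sh}$ respectively, shows that $t\mapsto g(x+th)$ agrees on $T_s$ with a polynomial of degree at most $d$. Consecutive sets $T_s$ share at least $10d>d$ elements, so these polynomials are all equal. The sets cover $F$, so $t\mapsto g(x+th)$ has degree at most $d$ on all of $F$.

This settles the case $m=1$, and we continue by induction on $m$. Interpolating in the last variable gives
$$g(u,v)=\sum_{j=1}^r L_j(v)\,g(u,t_j)\qquad(u\in F^{m-1},\ v\in F).$$
Each $g(\cdot,t_j)$ has degree at most $d$ by induction, so $g$ is given by a polynomial $Q$ of total degree $e\le2d<|F|$. Suppose that $e>d$. Since $e<|F|$, the homogeneous part of $Q$ of degree $e$ is nonzero at some $h\in F^m$. Then $Q(th)$ has degree exactly $e$ in $t$, so it cannot agree on all of $F$ with a polynomial of degree at most $d$. This contradicts the first paragraph. □

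### 3.2 Self-correction from uniformly random lines

Fix $f:F^m\to F$, and let
$$\delta=\Pr_{x,h}\{\ell_{x,h}\text{ is not an $f$-polynomial}\}.$$

**Theorem 1.** *If $\delta\le\frac1{20d}$, then there is a $g\in\mathcal P_d$ such that*
$$\Pr_y\{G(x,y)=g(x)\}>\tfrac12\qquad\text{for every }x\in F^m.$$

We begin with the usual comparison of two predictions for one point.

**Lemma 2.** *For every $x\in F^m$, we have $\Pr_{y,y'}\{G(x,y)\ne G(x,y')\}\le2r\delta$.*

*Proof.* Each of the $2r$ lines $\ell_{x+t_iy,\,y'}$ and $\ell_{x+t_jy',\,y}$, for $1\le i,j\le r$, is uniformly distributed. With probability at least $1-2r\delta$ they are all $f$-polynomials, and then (1) gives
$$G(x,y)=\sum_{i=1}^r\sum_{j=1}^r\lambda_i\lambda_j\,f(x+t_iy+t_jy')=G(x,y').\qquad\square$$

*Proof of Theorem 1.* Fix any $x,h\in F^m$. Choose $y,z$ at random, and define $W\in F^T$ by
$$W(t)=G(x+th,\;y+tz)=\sum_{j=1}^r\lambda_j\,f\big((x+t_jy)+t(h+t_jz)\big).\tag{2}$$
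Let $W'$ be an independent copy of $W$, defined from $y',z'$. Each of the two expressions in (2) gives one estimate.

1. The vector $W$ is a linear combination of the restrictions of $f$ to the $r$ lines $\ell_{x+t_jy,\,h+t_jz}$, each of which is uniformly distributed. Since $\mathcal C$ is linear, $\Pr\{W\notin\mathcal C\}\le r\delta$. The same holds for $W'$.

2. For each $t\in T$, the directions $y+tz$ and $y'+tz'$ are uniform and independent. By Lemma 2, the expected fraction of coordinates in which $W$ and $W'$ differ is at most $2r\delta$. Distinct members of $\mathcal C$ differ in more than $9/10$ of the coordinates. So, by Markov's inequality, $W$ and $W'$ are distinct members of $\mathcal C$ with probability at most $\frac{20}{9}r\delta$.

Since $r\delta\le2d\delta\le\frac1{10}$, we obtain
$$\max_{w\in\mathcal C}\Pr\{W=w\}\ \ge\ \sum_{w\in\mathcal C}\Pr\{W=w\}^2\ =\ \Pr\{W=W'\in\mathcal C\}\ \ge\ 1-2r\delta-\tfrac{20}{9}r\delta\ >\ \tfrac12 .$$
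Let $w\in\mathcal C$ attain the maximum. Because $y+tz$ is uniform, it follows that
$$\Pr_u\{G(x+th,u)=w(t)\}>\tfrac12\qquad\text{for every }t\in T.\tag{3}$$

Recall that $x$ and $h$ were arbitrary. The case $t=0$ of (3) shows that for every $x$, the function $G(x,\cdot)$ has a strict majority value. This value is unique, and we call it $g(x)$. Now (3) says that $g(x+th)=w(t)$ for all $t\in T$. Hence every line is a $g$-polynomial, and $g\in\mathcal P_d$ by Lemma 1. □

### 3.3 The distribution-free tester

The following is the algorithm of Halevy and Kushilevitz. Their constant is $c=c_U\ge100$; our proof works for every constant $c\ge5$.

> $\underline{Poly(\epsilon,d)}$
>
> Let $k=\lceil\max\{\epsilon^{-1},c\,d\}\rceil$, and perform $5k$ independent rounds of these two checks:
>
> (a) Draw $x\sim U$ and $h\sim U$, and check that $\ell_{x,h}$ is an $f$-polynomial.
>
> (b) Draw $x\sim D$ and $h\sim U$, and check that $\ell_{x,h}$ is an $f$-polynomial.
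>
> **Accept** if and only if every check succeeds.

**Theorem 2** ([7, Theorem 2]). *The algorithm $Poly(\epsilon,d)$ makes $O(d^2+d\cdot\epsilon^{-1})$ queries and is a distribution-free tester for $\mathcal P_d$.*

*Proof.* The algorithm makes at most $10k(10d+1)=O(d^2+d\cdot\epsilon^{-1})$ queries, and it always accepts a function in $\mathcal P_d$. Suppose that $f$ is $(\epsilon,D)$-far from $\mathcal P_d$. There are two cases.

If $\delta>\frac1{20d}$, then check (a) succeeds in all $5k\ge25d$ rounds with probability at most $e^{-5/4}<\frac13$.

Otherwise, let $g\in\mathcal P_d$ be given by Theorem 1, and let $\delta_D$ be the probability that check (b) fails. If $f(x)\ne g(x)$, then $G(x,h)\ne f(x)$ for more than half of the directions $h$. By (1), none of the corresponding lines $\ell_{x,h}$ is an $f$-polynomial. Averaging over $x\sim D$ gives
$$\delta_D\ \ge\ \tfrac12\,\mathrm{dist}_D(f,g).\tag{4}$$
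Thus $\delta_D\ge\epsilon/2$, and check (b) succeeds in all $5k\ge5/\epsilon$ rounds with probability at most $e^{-5/2}<\frac13$. □

The proof of the main theorem is now complete. We also recover the sharper distance bound stated in [7].

**Corollary 1.** *If $\delta\le\frac1{20d}$, then the polynomial $g$ of Theorem 1 satisfies*
$$\mathrm{dist}_D(f,g)\le\frac{\delta_D}{1-3\delta}\qquad\text{for every distribution }D.$$

*Proof.* The derivation of (4) applies to any distribution. For $U$ it gives $\mathrm{dist}_U(f,g)\le2\delta$. Fix $x$ with $f(x)\ne g(x)$, and choose $h$ at random. If $\ell_{x,h}$ is an $f$-polynomial, then $f$ and $g$ restrict on it to distinct members of $\mathcal C$. They therefore differ on at least $9d$ of the $10d$ points $x+t_ih$ with $i\ge1$. Each of these points is uniform, so by Markov's inequality this happens with probability at most $\frac{10}{9}\cdot2\delta\le3\delta$. Averaging over $x\sim D$ gives $\delta_D\ge(1-3\delta)\,\mathrm{dist}_D(f,g)$. □

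In particular, if both $\delta$ and $\delta_D$ are at most $\eta\le1/(c_Ud)$, then $\mathrm{dist}_D(f,g)\le\eta/(1-3\eta)$. This implies the bound $\eta/(1-40\eta)$ of [7, Lemma 1]. The case $D=U$ is the theorem of Rubinfeld and Sudan quoted as [7, Theorem 1].

*Remark 1.* The lines in [7] are written as $x,x+h,\dots,x+10dh$, which implicitly assumes a prime field. If the characteristic is at most $10d$, these points repeat. If $|F|=p^2$ for a prime $p>10d$, then $f(x)=x_1^p$ satisfies $f(x+ih)=x_1^p+ih_1^p$ for all integers $i$, so it passes every check although $f\notin\mathcal P_d$. This is why we chose a different set $T$ for non-prime fields.

The particular choice of $T$ is used only in Lemma 1. Moreover, the conclusion of that lemma is necessary for Theorem 2, as one sees by taking $D=U$ and $\epsilon=|F|^{-m}$. So for any set $T$ of $10d+1$ field elements containing $0$, the tester is correct if and only if Lemma 1 holds for $T$.
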